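# THE COST OF THE DEGREE IN FAST BREGMAN GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how the degree $d$ of a polynomial Bregman kernel affects the complexity of first-order methods. For objectives with relative condition number $\kappa\gtrsim(d\log d)^2$, the optimal number of gradient evaluations per digit of accuracy is of order $d\sqrt\kappa$. Below this threshold, no method improves on NoLips by more than a logarithmic factor. Without strong convexity, the optimal error after $N\ge d^2\log d$ evaluations is of order $d^2/N^2$. The lower bounds hold for randomized methods that know the kernel. The upper bounds come from a new regularizer, built from secants of the kernel. A restarted variant provably converges for symmetric nonnegative matrix factorization.

## 1. INTRODUCTION

Bregman gradient methods measure the curvature of an objective $f$ against that of a convex kernel $h$. In the convex setting, one assumes that for some $0\le\mu<L$,

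$$f-\mu h\quad\text{and}\quad Lh-f\quad\text{are convex.}\tag{Rel}$$

The basic method is NoLips [Bauschke et al., 2017]. Write $q=\mu/L$, and let $D$ be the Bregman distance from a minimizer to the starting point. After $N$ steps, the error of NoLips is at most $LD\min\{1/N,(1-q)^N\}$ [Lu et al., 2018].

Polynomial kernels are the natural choice for polynomial objectives. For symmetric nonnegative matrix factorization (SymNMF), Dragomir et al. [2019] use

$$h(X)=\tfrac14\|X\|^4+\tfrac\alpha2\|X\|^2,\tag{1}$$

and they combine it with a heuristic acceleration scheme, Fast-NoLips. Objectives that grow faster call for kernels of higher degree [Lu et al., 2018].

The degree does not appear in the guarantee for NoLips, so raising it seems to be free. We ask what it costs an optimal method.

**Accelerating NoLips.** In degree two, the optimal rates are the Euclidean ones, $1/N^2$ and $e^{-\Theta(N\sqrt q)}$. For other kernels, earlier work is of two kinds.

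*Sufficient conditions.* Hanzely et al. [2021] accelerate NoLips under a triangle scaling inequality, building on Auslender & Teboulle [2006]. At exponent two, this inequality forces the Hessians of $h$ at any two points to be comparable, which is false for nonquadratic polynomials on the whole space. Chen et al. [2026] and Scieur [2026] obtain accelerated linear rates under a generalized Cauchy–Schwarz condition and a bound on the distortion of the local norms, respectively. Their rates depend on the constants in these conditions.

*Obstructions.* Dragomir et al. [2022] show that the rate $1/N$ is optimal for Bregman first-order methods when the kernel is arbitrary and accessed through an oracle. Aguirre & Ostrovskii [2026] rule out acceleration for the entropy. Neither result concerns polynomials, and Dorn et al. [2026] note that the complexity for a general fixed kernel is open.

**Contributions.** Let $\mathcal R_N(d,q)$ be the minimax error after $N$ gradient evaluations, in units of $LD$, for the worst kernel of degree $d$. For $N\ge d^2\log d$ and $q\lesssim(d\log d)^{-2}$, we prove that

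$$c\,\frac{d^2}{N^2}\exp\Big(-C\,\frac{N\sqrt q}{d}\Big)\ \le\ \mathcal R_N(d,q)\ \le\ 16\,\frac{d^2}{N^2}\exp\Big(-\frac{N\sqrt q}{4d}\Big).\tag{2}$$

These are the Euclidean rates with $N$ replaced by $N/d$. In particular, the degree enters the exponent of the linear rate, so its cost is paid again for every digit of accuracy. Below the two thresholds, NoLips is optimal up to a logarithm (Theorem 4.5).

**Outline.** Section 2 describes an accelerated method for a general kernel, and Section 3 tunes it to polynomials. Section 4 proves the lower bounds. Section 5 returns to SymNMF, and Section 6 discusses extensions and limitations.

**Notations.** A *kernel* is a strongly convex $C^2$ function on a Euclidean space $E$. The modulus of strong convexity enters none of our rates. We write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ and $a_+=\max(a,0)$. Outside the appendix, $c$ and $C$ denote positive absolute constants.

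## 2. GENERIC SECANT ALGORITHM

We minimize $\Psi=f+g$, where $f$ is differentiable and satisfies (Rel), and $g$ is closed, proper and convex. Fix $x^0\in\operatorname{dom}g$. Replacing $h$ by $D_h(\cdot,x^0)$ changes neither (Rel) nor $D_h$, so in this section we assume $h=D_h(\cdot,x^0)$.

**Definition 2.1** (Secant kernel). *Given nodes $s_j\in(0,1]$ and weights $w_j>0$ summing to one, the secant kernel at $x$ is the convex function*

$$H_x(u)=\sum_jw_j\,\frac{h(x+s_j(u-x))-(1-s_j)h(x)}{s_j}.$$

Each term extrapolates a chord of $h$ from $x$ to $u$. Thus $H_x$ carries the curvature of $h$ near $x$, even when $u$ is far away. The next lemma shows that the base point can be moved at no cost.

**Lemma 2.2.** *Let $x^+=x+\theta(z-x)$ with $0<\theta\le1$. Then*

$$H_x(z)\le H_{x^+}(z)\le h(z)\qquad\text{and}\qquad\theta H_{x^+}(z)\ge h(x^+)-(1-\theta)h(x).$$

**Proof.** Convexity gives $H_y\le h$ for every $y$. Since $H_z(z)=h(z)$, this settles the case $\theta=1$.

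Let $\theta<1$ and $\psi(t)=h(x+t(z-x))$. For $a<b\le1$, let $\psi[a,b]$ be the slope of the chord over $[a,b]$, and put

$$\sigma(a,b)=\psi(a)+(1-a)\psi[a,b]=\psi(b)+(1-b)\psi[a,b].$$

Chord slopes are nondecreasing in both endpoints, so the two expressions show that $\sigma$ is nondecreasing in $b$ and in $a$. With $t_j=\theta+(1-\theta)s_j$, we have

$$H_x(z)=\sum_jw_j\sigma(0,s_j),\qquad H_{x^+}(z)=\sum_jw_j\sigma(\theta,t_j).$$

Both claims follow from $\sigma(\theta,t_j)\ge\sigma(0,t_j)\ge\max\{\sigma(0,s_j),\sigma(0,\theta)\}$. ■

**Definition 2.3** (Secant scaling). *The kernel has secant constant $\Lambda$ if, for all $x,z,z'\in\operatorname{dom}g$ and $\theta\in(0,1]$,*

$$D_h\big(x+\theta(z'-x),\,x+\theta(z-x)\big)\le\Lambda\theta^2D_{H_x}(z',z).\tag{3}$$

With the single node $s_1=1$, condition (3) is triangle scaling. With that node and $\mu=0$, the method below reduces to accelerated dual averaging [Nesterov, 2005, Tseng, 2008, Hanzely et al., 2021], whose estimate sequence argument we adapt.

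---
**Algorithm 1** Secant-NoLips

Set $z^0=x^0$, $A_0=0$ and $G^0=0$. For $k=0,1,\dots$:

1. Let $a_k>0$ solve $\Lambda La_k^2=(A_k+a_k)(1+\mu A_k)$.
2. Set $A_{k+1}=A_k+a_k$, $\ \theta=a_k/A_{k+1}$ and $t_j=\theta+(1-\theta)s_j$.
3. Set $y^k=x^k+\theta(z^k-x^k)$ and $G^{k+1}=G^k+a_k\nabla(f-\mu h)(y^k)$.
4. Compute
$$z^{k+1}=\operatorname*{argmin}_u\ \langle G^{k+1},u\rangle+A_{k+1}g(u)+(1+\mu A_{k+1})\sum_j\frac{w_j}{t_j}\,h\big(x^k+t_j(u-x^k)\big).$$
5. Set $x^{k+1}=x^k+\theta(z^{k+1}-x^k)$.

---

**Theorem 2.4.** *Under* (Rel) *and* (3), *for all $k\ge1$ and $u\in\operatorname{dom}g$,*

$$\Psi(x^k)-\Psi(u)\le\frac{D_h(u,x^0)}{A_k},\qquad A_k\ge\frac{(k+1)^2}{4\Lambda L},\qquad A_{k+1}\ge\Big(1+\sqrt{q/\Lambda}\Big)A_k.$$

**Proof.** Step 4 is strongly convex, so the iterates are well defined, and they lie in $\operatorname{dom}g$. Let $\ell_k$ be the linearization of the convex function $f_0=f-\mu h$ at $y^k$, and put

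$$\Phi_k(u)=\sum_{i<k}a_i(\ell_i+g)(u)+(1+\mu A_k)H_{x^k}(u).$$

We first check that $z^k$ minimizes $\Phi_k$. For $k=0$, this holds because $H_{x^0}\ge0=H_{x^0}(x^0)$. For $z=z^{k+1}$, we have

$$x^k+t_j(z-x^k)=x^{k+1}+s_j(z-x^{k+1}).$$

The sum in step 4 therefore has gradient $\nabla H_{x^{k+1}}(z)$ at $z$. Hence $z$ satisfies the optimality condition for $\Phi_{k+1}$.

Next we prove by induction that $\Phi_k(z^k)\ge A_k\Psi(x^k)$. Both sides vanish for $k=0$. Lemma 2.2 gives

$$\Phi_{k+1}(z)\ge\Phi_k(z)+a_k(\ell_k+g)(z)+\mu\big(A_{k+1}h(x^{k+1})-A_kh(x^k)\big).$$

By optimality of $z^k$, the induction hypothesis, (3) and step 1,

$$\Phi_k(z)\ge\Phi_k(z^k)+(1+\mu A_k)D_{H_{x^k}}(z,z^k)\ge A_k\Psi(x^k)+A_{k+1}LD_h(x^{k+1},y^k).$$

Combining these inequalities with $f_0\ge\ell_k$ and the convexity of $g$ yields

$$\Phi_{k+1}(z)\ge A_{k+1}\big[(\ell_k+g+\mu h)(x^{k+1})+LD_h(x^{k+1},y^k)\big]\ge A_{k+1}\Psi(x^{k+1}),$$

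where the last step uses $D_{f_0}\le LD_h$. On the other hand, $H_{x^k}\le h$ gives $\Phi_k(u)\le A_k\Psi(u)+h(u)$. The first claim follows.

Finally, $A_1=1/(\Lambda L)$, and step 1 gives

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a_k}{2\sqrt{A_{k+1}}}\ge\frac1{2\sqrt{\Lambda L}},\qquad\Lambda La_k^2\ge\mu A_k^2.$$

These imply the two bounds on $A_k$. ■

## 3. SECANT ALGORITHM FOR POLYNOMIAL KERNELS

For polynomials, the nodes and weights can be chosen from the degree alone.

**Proposition 3.1.** *Let $h$ be a polynomial kernel of degree at most $d$, and let $\nu=d-1$. With*

$$s_j=\sin^2\frac{(2j-1)\pi}{2\nu},\qquad w_j=\frac1{\nu^2s_j},\qquad j=1,\dots,\nu,$$

*the kernel has secant constant $\Lambda=(d-1)^2$.*

**Proof.** The weights sum to one by the classical identity $\sum_{j=0}^{\nu-1}\csc^2(\omega+j\pi/\nu)=\nu^2\csc^2(\nu\omega)$, taken at $\omega=\pi/(2\nu)$.

Put $v=z'-z$. By Taylor's formula, the left side of (3) equals $\theta^2P(\theta)$, where

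$$P(s)=\int_0^1(1-\tau)\,\big\langle v,\nabla^2h\big(x+s(z+\tau v-x)\big)v\big\rangle\,d\tau.\tag{4}$$

This is a nonnegative polynomial of degree at most $\nu-1$. Likewise,

$$D_{H_x}(z',z)=\sum_jw_js_jP(s_j)=\nu^{-2}\sum_jP(s_j).$$

It remains to show that $P(\theta)\le\sum_jP(s_j)$, which is a form of an inequality of Fejér. By the Fejér–Riesz theorem, the nonnegative trigonometric polynomial $P(\sin^2(\omega/2))$ can be written as $\big|\sum_{l=0}^{\nu-1}\gamma_le^{il\omega}\big|^2$. By Cauchy–Schwarz, it is at most $\nu\sum_l|\gamma_l|^2$. By discrete orthogonality, this number is the sum of its values at the $\nu$ equally spaced points $\omega=(2j-1)\pi/\nu$. ■

**Corollary 3.2.** *If $D_h(x^\star,x^0)\le D$ for a minimizer $x^\star$, then for $N\ge2$,*

$$\Psi(x^N)-\Psi(x^\star)\le LD\,\min\Big\{\frac{4(d-1)^2}{(N+1)^2},\ \frac{16d^2}{N^2}\exp\Big(-\frac{N\sqrt q}{4d}\Big)\Big\}.$$

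**Proof.** The first bound is immediate from Theorem 2.4. For the second, use the quadratic bound on $A_k$ at $k=\lfloor N/2\rfloor$ and the geometric bound afterwards, with $1+\beta\ge e^{\beta/2}$ for $\beta\in[0,1]$. ■

**Complexity per iteration.** For $d=4$ there are two distinct nodes, $1/4$ and $1$, with total weights $8/9$ and $1/9$. Consider the kernel (1) on $n\times r$ matrices, with a nonnegativity constraint. After scaling and collecting the linear terms in a matrix $Q$, step 4 reads

$$\min_{U\ge0}\ \sum_{j=1}^2\frac{w_j}{t_j}\,h\big(X+t_j(U-X)\big)-\langle Q,U\rangle.$$

In each term, write $\frac14\|Y\|^4=\max_{\xi\ge0}\big(\frac\xi2\|Y\|^2-\frac{\xi^2}4\big)$. For fixed $(\xi_1,\xi_2)$, the minimizer is

$$U=\frac{\big(Q-\sum_jw_j(\alpha+\xi_j)(1-t_j)X\big)_+}{\sum_jw_j(\alpha+\xi_j)t_j}.$$

The step thus reduces to maximizing a concave function of two scalars, at a cost of $O(nr)$ per evaluation.

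## 4. LOWER BOUNDS

We now take $g=0$. A method is given $(h,x^0,L,\mu,D)$. It queries $(f,\nabla f)$ at $N$ arbitrary points and returns a point $\hat x$. It may use randomness and unlimited computation. Define

$$\mathcal R_N(d,q)=\sup_{E,h,x^0,L,D}\ \inf_{\text{methods}}\ \sup_f\ \frac{\mathbf E f(\hat x)-\min f}{LD}.$$

Here $h$ is a polynomial kernel of degree at most $d$. The function $f$ satisfies (Rel) with $\mu=qL$ and has a minimizer with $D_h(x^\star,x^0)\le D$.

**Proposition 4.1.**  *There is an absolute constant $C_0\ge1$ with the following property. For integers $d\ge4$ and $T\ge2$, put $B=C_0(T\log T+T^2/d^2)$. If $0\le q\le1/(128B)$, then for every $N$,*

$$\mathcal R_N(d,q)\ge\frac{4^{-N/T}}{512B}.$$

The proof uses offsets to reveal one hidden coordinate per query, as in Nemirovski & Yudin [1983] and Guzmán & Nemirovski [2015]. The coordinates are random, in the manner of Woodworth & Srebro [2016]. The kernel imitates the curvature $1/x$ of the entropy, a choice suggested by the result of Aguirre & Ostrovskii [2026]. Throughout, $\eta=1/(32T)$.

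### 4.1. The kernel

Near the end of an interval, a polynomial of degree $d$ can concentrate on a length of order $d^{-2}$. This is the source of the factor $d^2$.

**Lemma 4.2.** *There is a polynomial $\phi$ of degree at most $d$, with $\phi(0)=\phi'(0)=0$, such that*

$$\phi''(x)\ge\max\Big\{1,\frac1{\max(\eta,x)}\Big\}\quad\text{for all }x\in\mathbb R,\qquad\phi(1)\le C\Big(\log T+\frac T{d^2}\Big).$$

**Proof.** Let $\mathsf T_l$ be the Chebyshev polynomial of degree $l\ge1$, and put

$$K_l(x)=\frac{1-\mathsf T_l(1-2x)}{2l^2x},\qquad\text{so that}\qquad K_l(\sin^2\omega)=\Big(\frac{\sin l\omega}{l\sin\omega}\Big)^2.$$

This polynomial has degree $l-1$ and satisfies three bounds.

- On $(0,1]$, we have $0\le K_l(x)\le\min\{1,1/(l^2x)\}$.
- On $[0,l^{-2}]$, we have $l\omega\le\pi/2$, and hence $K_l\ge(2/\pi)^2$.
- On $(-\infty,0)$, we have $K_l\ge1$, since $\mathsf T_l$ is convex on $[1,\infty)$ and $\mathsf T_l'(1)=l^2$.

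Thus $b_l=(\pi/2)^4K_l^2$ is nonnegative, is at least $1$ on $(-\infty,l^{-2}]$, and satisfies $\int_0^1b_l\le13/l^2$.

Let $J$ be the largest integer with $2^J\le\min\{d/2,\sqrt T\}$, and define

$$\phi''=1+\sum_{j=0}^{J-1}4^{j+1}b_{2^j}+\eta^{-1}b_{2^J}.$$

Then $\deg\phi\le2^{J+1}\le d$. The constant term gives the required lower bound for $x>1$, the $j$-th term of the sum gives it on $(4^{-j-1},4^{-j}]$, and the last term gives it for $x\le4^{-J}$. Finally,

$$\phi(1)\le\int_0^1\phi''\le1+52J+416\,T\,4^{-J},\qquad4^J>\min\{d^2/16,\,T/4\}.\qquad■$$

Set $S=\lfloor N/T\rfloor+1$ and $K=ST$, so that $K\ge N+1$, and let $n=T+6144KT^3$. A point $x$ consists of blocks $x_0,\dots,x_{S-1}\in\mathbb R^n$. We start at the origin and take

$$h_0(y)=\sum_{i=1}^n\phi(y_i)+\frac{\|y\|^4}{2T^2},\qquad h(x)=\sum_{p=0}^{S-1}4^{-p}h_0(x_p).$$

By Lemma 4.2, we can fix $C_0$ so that $h_0(y)\le B$ whenever $y$ is the indicator vector of $T$ coordinates.

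### 4.2. The objective

For $y\in\mathbb R^n$, $m\in\mathbb R$ and $u\in[\eta,\infty)^n$, let

$$e(y,m,u)=\sum_{i=1}^n\frac{(u_i-\eta-y_i)_+^2}{2u_i}+\frac12\Big(m+\frac{\|y\|^2}T-2\Big)_+^2.$$

This function is nonnegative, jointly convex and nondecreasing in $m$.

Choose injections $\pi_p:\{1,\dots,T\}\to\{1,\dots,n\}$, one for each block. Define $F(x)$ as the optimal value of

$$\begin{array}{lll}\text{minimize}&\sum_p4^{-p}\big[e(x_p,m_p,u_p)-m_p/8\big]\\[2pt]\text{subject to}&m_p\le\frac12,\quad u_p\ge\eta&(0\le p<S),\\[2pt]&m_{p+1}\le2m_p-\frac12&(0\le p<S-1),\\[2pt]&u_{p,\pi_p(t)}\ge m_p-4\eta t&(0\le p<S,\ 1\le t\le T),\end{array}\tag{5}$$

in the variables $(m,u)$.

In the last line, give the constraint $(p,t)$ the number $k=pT+t$. Let $F^k(x)$ be the optimal value when only the first $k$ of these constraints are kept. Thus $F^k\le F^K=F$, and $F^k$ depends only on the first $k$ hidden indices. All the minima are attained, by coercivity.

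**Lemma 4.3.** *Each $F^k$ is convex and differentiable, and $h-F^k$ is convex.*

**Proof.** Partial minimization preserves convexity, so $F^k$ is convex.

Fix $m\le1/2$ and $u\ge\eta$. The $i$-th summand of $e$ is $C^1$ in $y_i$. Its second derivative is $1/u_i$ for $y_i<u_i-\eta$ and zero beyond that point, so it is at most $1/\max(\eta,y_i)\le\phi''(y_i)$. Moreover, $a\mapsto a^2-(a+m-2)_+^2$ is convex and nondecreasing on $[0,\infty)$. Hence $h_0-e(\cdot,m,u)$ is convex.

It follows that $h-F^k$ is a supremum of convex functions. Finally, the subdifferentials of $F^k$ and $h-F^k$ add up to the singleton $\{\nabla h\}$, so $F^k$ is differentiable. ■

**Lemma 4.4.** *Let $k=pT+t$ with $1\le t\le T$, and suppose that*

$$|x_{p,\pi_p(t)}|\le\eta\qquad\text{or}\qquad\|x_p\|^2\ge3T.\tag{6}$$

*Then every minimizer in the problem defining $F^k(x)$ has $m_p\le1/4$. Moreover, $F$ and $F^k$ have the same value and gradient at $x$.*

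**Proof.** Suppose that a minimizer has $m_p>4\eta(t+1)$. For a small $\varepsilon>0$, lower $m_{p+j}$ by $2^j\varepsilon$ for all $j\ge0$. This preserves feasibility and increases no term $e$. The linear terms increase by at most $4^{-p}\varepsilon/4$ in total.

If $\|x_p\|^2\ge3T$, the last term of $e(x_p,m_p,u_p)$ decreases by at least $\varepsilon$, which contradicts optimality.

Otherwise, let $i=\pi_p(t)$ and $a=\eta+x_{p,i}\in[0,2\eta]$. Since $u_{p,i}>4\eta$, we may also lower $u_{p,i}$ by $\varepsilon$. For $u\ge4\eta$,

$$\frac{\partial}{\partial u}\frac{(u-a)^2}{2u}=\frac12\Big(1-\frac{a^2}{u^2}\Big)\ge\frac38>\frac14,$$

so the objective again decreases.

Therefore $m_p\le4\eta(t+1)\le1/4$, which forces $m_{p'}\le0$ for all $p'>p$. Every omitted constraint then has a nonpositive right side and is satisfied. Hence $F(x)=F^k(x)$. The gradients agree because $x$ minimizes the nonnegative differentiable function $F-F^k$. ■

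**Proof of Proposition 4.1.** Put $\mu=q/(1-q)$, $L=1+\mu\le2$ and $f=F+\mu h$. Then (Rel) holds by Lemma 4.3, and $\mu B\le1/64$.

*The minimum.* For a single block with injection $\pi$, define the convex nonnegative function

$$W(m)=\inf\big\{e(y,m,u)+\mu h_0(y):\ y\in\mathbb R^n,\ u\ge\eta,\ u_{\pi(t)}\ge m-4\eta t\text{ for all }t\big\}.$$

By symmetry, $W$ does not depend on $\pi$. Let $\bar y$ be the indicator of the range of $\pi$. Take $u=1$ on that range and $u=\eta$ elsewhere. This pair is feasible with $e=0$ for every $m\le1$, so $W(m)\le\mu B$ for such $m$.

By convexity, the slopes of $W$ to the left of $1/2$ are at most $2\mu B<1/8$. Consequently,

$$v:=\min_{m\le1/2}\Big(W(m)-\frac m8\Big)=W\Big(\frac12\Big)-\frac1{16}\le-\frac3{64}.$$

Taking $m_p=1/2$ for all $p$ is feasible in (5), so $\min f=v\sum_p4^{-p}$.

The infimum $W(1/2)$ is attained at some $y$ with $h_0(y)\le B$. For $\mu>0$, this follows from coercivity and $W(1/2)\le\mu B$. For $\mu=0$, take $\bar y$. Thus $D=2B$ is admissible.

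*The queries.* Fix the random seed of the method, and draw the $\pi_p$ independently and uniformly. List the $N$ queries, followed by enough copies of $\hat x$ to obtain $K$ points.

Consider an auxiliary run in which the $k$-th query is answered using $F^k+\mu h$. In this run, the $k$-th point depends only on the first $k-1$ hidden indices. Given those, the $k$-th index is uniform on at least $n-T$ coordinates. A block with squared norm below $3T$ has at most $3T/\eta^2=3072T^3$ entries exceeding $\eta$ in absolute value. So (6) fails at the $k$-th point with probability at most $1/(2K)$.

With probability at least $1/2$, condition (6) therefore holds at all $K$ points. On this event, Lemma 4.4 shows by induction that the auxiliary run is the true run.

*The output.* On the same event, a minimizer of (5) at $\hat x$ has $m_{S-1}\le1/4$. In the expression

$$f(\hat x)=\sum_p4^{-p}\big[e(\hat x_p,m_p,u_p)+\mu h_0(\hat x_p)-m_p/8\big],$$

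every bracket is at least $v$, and the last one is at least $-1/32\ge v+1/64$.

The expected error is thus at least $4^{-(S-1)}/128$. After averaging over the seed, this bound holds for some fixed choice of the injections. Dividing by $LD\le4B$ gives the result. ■

### 4.3. The optimal rate

**Theorem 4.5.** *There is an absolute constant $c_0>0$ such that the following statements hold for all $d\ge4$.*

(1) *If $N\ge d^2\log d$ and $0\le q\le c_0/(d\log d)^2$, then both bounds in* (2) *hold.*

(2) *If $2\le N\le d^2\log d$, then $\dfrac c{N\log N}\le\mathcal R_N(d,0)\le\dfrac1N$.*

(3) *If $c_0/(d\log d)^2\le q\le c$, then for all $N\ge1$,*
$$\frac q4\,e^{-CNq\log(1/q)}\le\mathcal R_N(d,q)\le e^{-Nq}.$$

**Proof.** The upper bounds come from Corollary 3.2 and from the NoLips bound recalled in Section 1. Each lower bound follows from Proposition 4.1 with a suitable $T$.

(1) For $T\ge d^2\log d$, we have $\log T\le3T/d^2$, so $B\le4C_0T^2/d^2$. Put $c_1=(512C_0)^{-1/2}$ and $c_0=c_1^2/4$. Take

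$$T=\min\{N,\lfloor c_1d/\sqrt q\rfloor\},$$

with $T=N$ when $q=0$. Then $T\ge d^2\log d$ and $qB\le1/128$. We conclude using $B\le4C_0N^2/d^2$ and $N/T\le1+2N\sqrt q/(c_1d)$.

(2) Take $T=N$. Since $N/d^2\le\max\{1,\log N\}$, we have $B\le CN\log N$.

(3) Take $T=\lfloor c_2/(q\log(1/q))\rfloor$ with $c_2\le1$, which is at least $2$ for small $q$. Then $qT\log T\le c_2$. Treating the cases $q\ge d^{-2}$ and $q<d^{-2}$ separately gives $qd^2\log^2(1/q)\ge\min\{1,4c_0\}$, so $qT^2/d^2\le Cc_2^2$. For small $c_2$ we obtain $qB\le1/128$, and hence also $1/(512B)\ge q/4$. ■

## 5. A RESTARTED VARIANT FOR SYMNMF

Let $M\ne0$ be a symmetric nonnegative $n\times n$ matrix with spectral norm $\|M\|_2$. Take $f(X)=\frac12\|M-XX^T\|^2$, and let $g$ be the indicator of $\mathbb R_+^{n\times r}$.

For the kernel (1) with $\alpha\ge\|M\|_2/3$, the function $6h-f$ is convex [Dragomir et al., 2019, Prop. 3.1]. Since $X\mapsto\|XX^T\|^2$ is convex, $f+\rho h$ is also convex for $\rho=2\|M\|_2/\alpha$.

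We use an inexact proximal scheme, as in Paquette et al. [2018]. Given $X^t\ge0$, run Algorithm 1 from $X^t$ on the convex objective $\Psi+\rho D_h(\cdot,X^t)$, with $\Lambda=9$, $L=6+\rho$ and $\mu=0$. Stop after $\lceil6\sqrt{1+6/\rho}\,\rceil$ steps, and call the output $X^{t+1}$.

**Theorem 5.1.** *For every $X^0\ge0$ and every $t$,*

$$\Psi(X^{t+1})+\rho D_h(X^{t+1},X^t)\le\min_U\big\{\Psi(U)+2\rho D_h(U,X^t)\big\}.\tag{7}$$

*The values $f(X^t)$ are nonincreasing, and $X^t$ converges to a critical point of SymNMF.*

**Proof.** At the end of a cycle, Theorem 2.4 gives $A_k\ge1/\rho$, and hence (7). Taking $U=X^t$ gives monotonicity. Convergence is proved in Appendix A. ■

**Remark.** At a critical point, $\|X\|^4/r\le\|X^TX\|^2=\langle M,XX^T\rangle\le\|M\|_2\|X\|^2$, so $\|X\|^2\le r\|M\|_2$. This suggests taking $\alpha=r\|M\|_2$. A cycle then has $\lceil6\sqrt{1+3r}\,\rceil$ steps, whereas the NoLips bound guarantees (7) after $1+3r$ steps.

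## 6. DISCUSSION

Theorem 2.4 also applies to kernels that are not polynomials. Suppose that for some integer $R\ge1$, the Hessian of $h$ changes by a factor of at most $e^{Rs}$ over a fraction $s$ of any segment in $\operatorname{dom}g$. Take $s_j=j/R$ and $w_j\propto1/j$ for $1\le j\le R$. The function (4) then satisfies $P(\theta)\le e\sum_jP(s_j)$, which gives $\Lambda\le eR(1+\log R)$. The gain in the triangle scaling inequality can be as large as $e^R$ under the same assumption.

For a fixed strongly convex problem, the kernel is nearly quadratic close to the solution, so one might expect the degree to stop mattering. The coupled blocks in (5) postpone this regime for any prescribed number of digits. To do so, the hard kernel and its dimension depend on $N$.

Our results have three limitations. A logarithmic gap remains in parts (2) and (3) of Theorem 4.5. Step 4 of Algorithm 1 involves $d/2$ shifted copies of $h$, and for a general kernel it may cost more than a NoLips step. Finally, we prove nothing about Fast-NoLips itself, and we have not compared the methods numerically.

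## 7. CONCLUSION

In the worst case, a polynomial kernel of degree $d$ slows the optimal first-order method by a factor of order $d$, with or without strong convexity. Up to logarithms, acceleration begins to pay when the iteration count or the condition number exceeds $d^2$. A single method attains the optimal accelerated rates, and its nodes and weights depend only on the degree.

## REFERENCES

Aguirre, J. M. and Ostrovskii, D. M. Entropy-smooth convex optimization cannot be accelerated. *arXiv:2607.27476*, 2026.

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

Auslender, A. and Teboulle, M. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.

Bauschke, H. H., Bolte, J., and Teboulle, M. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2):330–348, 2017.

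Bolte, J., Daniilidis, A., and Lewis, A. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17(4):1205–1223, 2007.

Chen, L., Luo, H., Wei, J., Xu, Z., and Yao, Y. Accelerated mirror descent method through variable and operator splitting. *arXiv:2601.19038*, 2026.

Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., and Gasnikov, A. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. *arXiv:2610.00345*, 2026.

Dragomir, R.-A., Bolte, J., and d'Aspremont, A. Fast gradient methods for symmetric nonnegative matrix factorization. *arXiv:1901.10791v1*, 2019.

Dragomir, R.-A., Taylor, A. B., d'Aspremont, A., and Bolte, J. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194:41–83, 2022.

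Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

Hanzely, F., Richtárik, P., and Xiao, L. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Computational Optimization and Applications*, 79(2):405–440, 2021.

Lu, H., Freund, R. M., and Nesterov, Y. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1):333–354, 2018.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

Paquette, C., Lin, H., Drusvyatskiy, D., Mairal, J., and Harchaoui, Z. Catalyst for gradient-based nonconvex optimization. *AISTATS*, 2018.

Scieur, D. ABrA-GD: Adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization. *arXiv:2609.38741*, 2026.

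Tseng, P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

## APPENDIX A. CONVERGENCE PROOF FOR THE RESTARTED VARIANT

We adapt the argument of Attouch & Bolte [2009]. In this appendix, constants may depend on the instance.

Let $V^t$ be the minimizer on the right side of (7). The function minimized there remains convex after subtracting $\rho h$. Comparing its values at $X^t$ and $V^t$, and using (7), gives

$$\Psi(X^t)-\Psi(X^{t+1})\ge\rho\big[D_h(X^{t+1},X^t)+D_h(X^t,V^t)\big].$$

Put

$$\Psi_\infty=\lim_t\Psi(X^t),\qquad\delta_t=\Psi(X^t)-\Psi_\infty,\qquad\beta_t=\|X^{t+1}-X^t\|+\|V^t-X^t\|.$$

Strong convexity of $h$ gives $\delta_t-\delta_{t+1}\ge c\beta_t^2$, so $\beta_t\to0$. Both $X^t$ and $V^t$ lie in the initial sublevel set of $\Psi$, which is compact. The optimality condition for $V^t$ gives

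$$\operatorname{dist}(0,\partial\Psi(V^t))\le2\rho\|\nabla h(V^t)-\nabla h(X^t)\|\le C\beta_t.$$

Hence the two sequences have the same cluster points, and each of these is critical with value $\Psi_\infty$.

The function $\Psi$ is semialgebraic and continuous on its closed domain. By Bolte et al. [2007, Th. 3.1], near each critical point $\bar X$ it satisfies

$$|\Psi(X)-\Psi(\bar X)|^\vartheta\le C\operatorname{dist}(0,\partial\Psi(X))$$

for some $\vartheta<1$. By compactness, a single $\vartheta\in[1/2,1)$ works near the whole cluster set. For large $t$, inequality (7) then yields

$$\delta_{t+1}\le|\Psi(V^t)-\Psi_\infty|+C\beta_t^2\le C\beta_t^{1/\vartheta}.$$

If some $\delta_t$ vanishes, the sequence is eventually constant. Otherwise $\beta_t>0$ for large $t$, and concavity gives

$$\delta_t^{1-\vartheta}-\delta_{t+1}^{1-\vartheta}\ge(1-\vartheta)\,\delta_t^{-\vartheta}(\delta_t-\delta_{t+1})\ge c\,\frac{\beta_t^2}{\beta_{t-1}}\ge c\,(2\beta_t-\beta_{t-1}).$$

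Summing over $t$ shows that $\sum_t\beta_t<\infty$. Therefore $X^t$ converges, and its limit is critical. ■
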